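\documentclass[12pt, reqno]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amsthm, amssymb, enumitem}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\ta}{\mathsf{a}}
\newcommand{\tb}{\mathsf{b}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\diag}{diag}

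\title[The Calder\'on problem with an unknown partition]{Polynomial rates for the Calder\'on problem with piecewise constant conductivities on an unknown partition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the Calder\'on problem for piecewise constant conductivities whose partition is an infinite dimensional nuisance parameter. In the plane, the value of a bounded measurable conductivity on a disc where it is constant is shown to depend H\"older continuously on the Dirichlet-to-Neumann operator, uniformly on $L^1$-compact classes and with an exponent that is optimal up to a factor $8/\pi$. This gives polynomial rates for least squares and Bayesian estimation of the values. In dimensions $d\ge 3$ the corresponding estimate is false and the minimax rate is at best logarithmic.
\end{abstract}

\maketitle

\section{Introduction}

The subject of this article is inference on a few real parameters of a severely ill-posed inverse problem, when the remaining unknowns form an infinite dimensional set. In the \emph{Calder\'on problem}, the model behind \emph{Electrical Impedance Tomography (EIT)}, a conductivity $\gamma$ in $\Omega\subset\R^d$ is to be found from its Dirichlet-to-Neumann operator $\Lambda_\gamma$. Under regularity assumptions $\gamma$ depends logarithmically on $\Lambda_\gamma$ \cite{Ale88,BFR07,CFR10}. A logarithmic modulus cannot be avoided \cite{Man01}, and statistical rates are accordingly logarithmic in the noise level \cite{AbNi19}.

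The picture changes if $\gamma=1_{\Omega_0}+\sum_{i=1}^D\theta_i1_{\Omega_i}$ for a \emph{known} partition $\Omega_0,\dots,\Omega_D$. The values $\theta_i$ are then Lipschitz stable \cite{AlVe05}, and Bohr \cite{Boh22} proved a Bernstein--von-Mises theorem for them, with error $N^{-1/2}$ after $N$ measurements. Lipschitz or H\"older stability is also known for unknown polygons and for other finite dimensional families \cite{BeFr22,AAS23,Car26}, and for the linearised problem on special infinite dimensional spaces \cite{GaHy22}. In applications, however, the shapes of organs or inclusions are rarely known exactly, and the geometric priors of \cite{DuSt16} treat them as unknown functions. This brings back the severe ill-posedness: even one smooth inclusion of known conductivity is only logarithmically stable \cite{AlDC05,DCRo03}.

We ask whether the \emph{values} $\theta_i$, which identify the materials, inherit this instability from the geometry. Our main result is that in the plane they do not. If two conductivities are constant on a disc of radius $r$ inside the unit disc, then their values there differ by at most $C\Vert\Lambda_\gamma-\Lambda_{\gamma'}\Vert^\alpha$, for every $\alpha<r/2$. The disc may be entirely enclosed by an unknown, merely measurable medium. Thus the values can be estimated at a polynomial rate through surroundings that cannot. To our knowledge this is the first H\"older estimate for interior values in the nonlinear problem that imposes no structure on the rest of the conductivity.

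The phenomenon is two-dimensional for a nonlinear reason. For the linearisation at $\gamma=1$ such an estimate is elementary in every dimension: data of size $\epsilon$ bound the Fourier transform of the perturbation by $C\epsilon e^{C|\xi|}$, and one tests against a narrow Gaussian. Nevertheless, we show that for $d\ge3$ the nonlinear estimate fails, even for radial conductivities that are bounded in $C^m$. Fine oscillations can imitate a change of variables (cf.~\cite{FKR14}), and a dilation of a ball by a factor $\lambda$ multiplies its conductivity by $\lambda^{2-d}$.

The proof in the plane starts from the solutions of Astala and P\"aiv\"arinta \cite{AsPa06}. From those of $\gamma$ at a point $z$ and those of $\gamma'$ at a point $w$ we form an almost closed differential in the spectral parameter, whose period measures the difference of the two values. A non-zero period would produce a holomorphic function of $(z,\bar w)$ that branches around the diagonal $z=w$. The diagonal is totally real, so Hartogs' extension phenomenon forbids this. Lemma \ref{hartogs} makes the obstruction quantitative.

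\subsection{Main results}\label{mainresults}

Let $\Omega=B_1$, where $B_r=\{x\in\R^d:|x|<r\}$, and fix $0<\gamma_{\min}<1<\gamma_{\max}$. For $0<R<1$ put
\[
\Gamma=\{\gamma\in L^\infty(\Omega):\gamma_{\min}\le\gamma\le\gamma_{\max}\},\qquad
\Gamma_R=\{\gamma\in\Gamma:\gamma=1\text{ on }\Omega\setminus B_R\}.
\]
We compare two conductivities only where both are constant, by means of
\[
d_r(\gamma,\gamma')=\sup_B\big|\gamma\vert_B-\gamma'\vert_B\big|.
\]
Here $B$ runs through the open balls of radius $r$ in $\Omega$ on which $\gamma$ and $\gamma'$ are a.e.~constant, and $\sup\emptyset=0$. The operator norm from $H^{1/2}(\partial\Omega)$ to $H^{-1/2}(\partial\Omega)$ is written $\Vert\cdot\Vert_*$.

\begin{theorem}\label{holder}
Let $d=2$ and let $\K\subset\Gamma$ be relatively compact in $L^1(\Omega)$. For $0<r<1$ and $0<\alpha<r/2$ there is a constant $C=C(\K,r,\alpha)$ such that
\[
d_r(\gamma,\gamma')\le C\Vert\Lambda_\gamma-\Lambda_{\gamma'}\Vert_*^{\alpha}\qquad\text{for all }\gamma,\gamma'\in\K.
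\]
\end{theorem}

The range of exponents depends neither on the contrast nor on the regularity of $\K$. Compactness follows from any bound in $BV$ or in a Sobolev space of positive order. For subsets of $\Gamma_R$ it is necessary for $L^2$-stability with any modulus of continuity \cite[Theorem 1.4]{FaPr18}.

\begin{remark}[Unknown partitions]\label{partitions}
Let $E(\rho,V)$ consist of all $\gamma=1_{\Omega_0}+\sum_{i=1}^D\theta_i1_{\Omega_i}$ in $\Gamma_R$ such that each of $\Omega_1,\dots,\Omega_D$ contains a disc of radius $\rho$ and the interfaces can be covered by $V$ curves of length at most $1$. The number, positions and shapes of the cells are unknown. For $r\le1/2$ the $r$-neighbourhood of the interfaces has area at most $4Vr$. Hence $E(\rho,V)$ is relatively compact in $L^1$, by the Kolmogorov--Riesz criterion. For $r=\rho^2/(6V)$ this area is less than $\pi(\rho/2)^2$. So if $\gamma,\gamma'\in E(\rho,V)$, then each of the cells $\Omega_1,\dots,\Omega_D$ of $\gamma$ contains a disc of radius $r$ on which $\gamma'$ is constant, and vice versa. Therefore
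\begin{equation}\label{hausdorff}
\operatorname{dist}_{\mathrm{Hausdorff}}\big(\{1,\theta_1,\dots,\theta_D\},\{1,\theta'_1,\dots,\theta'_{D'}\}\big)\le d_r(\gamma,\gamma'),
\end{equation}
and every bound on $d_r$ controls the full set of values.
\end{remark}

For the statistical results we use the regression model of \cite{Boh22}. Measurements at $M$ electrodes define a matrix $G_\gamma\in\R^{M\times M}$ with rows $G_\gamma(1),\dots,G_\gamma(M)$, see \S\ref{model}. The data $Z_N=((Y_i,X_i):i=1,\dots,N)$ are independent copies of
\[
Y=G_\gamma(X)+\varepsilon,\qquad X\sim\mathrm{Uniform}\{1,\dots,M\},\quad\varepsilon\sim\mathcal N_M(0,I),
\]
with $X$ and $\varepsilon$ independent. Their law is $P_\gamma^N$, with expectation $E^N_\gamma$, and the log-likelihood is $\ell_N(\gamma)=-\frac12\sum_{i}|Y_i-G_\gamma(X_i)|^2$. By a \emph{least squares estimator} we mean any $\K$-valued statistic $\hat\gamma_N$ with $\ell_N(\hat\gamma_N)\ge\sup_\K\ell_N-1$. A prior $\Pi$ is a Borel probability measure on $\K\subset L^1(\Omega)$, and its posterior is $d\Pi(\gamma|Z_N)\propto e^{\ell_N(\gamma)}d\Pi(\gamma)$.

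\begin{theorem}\label{rates}
Let $d=2$, let $\K\subset\Gamma_R$ be relatively compact in $L^1(\Omega)$, and let the electrodes be regular in the sense of Definition \ref{regular}. Let $0<r<1$.
\begin{enumerate}[label=(\roman*)]
\item For $\beta<r/4$, every least squares estimator satisfies
\[
\sup_{\gamma_0\in\K}P^N_{\gamma_0}\big(d_r(\hat\gamma_N,\gamma_0)>N^{-\beta}\big)=o(1/N).
\]
\item Let $\gamma_0\in\K$ and suppose that for some $p,C>0$ and all small $\delta>0$
\begin{equation}\label{smallball}
\Pi\big(\gamma:\Vert\Lambda_\gamma-\Lambda_{\gamma_0}\Vert_{L^2\to L^2}\le\delta\big)\ge\exp(-C\delta^{-p}).
\end{equation}
Then for $\beta<r/(4+2p)$, as $N\to\infty$,
\[
\Pi\big(\gamma:d_r(\gamma,\gamma_0)>N^{-\beta}\,\big|\,Z_N\big)\to0\quad\text{in }P^N_{\gamma_0}\text{-probability}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}[Priors]
By \eqref{alessandrini} below and Meyers' higher integrability of gradients \cite{Mey63}, the norm in \eqref{smallball} is bounded by a multiple of a positive power of $\Vert\gamma-\gamma_0\Vert_{L^1}$. It thus suffices to check a condition of the same form for $L^1$-balls. An example is a star-shaped inclusion as in \cite{DuSt16}, with a uniformly distributed value and a log-radius whose Fourier coefficients are independent and uniform on intervals of length $O(j^{-3})$. Neither procedure in Theorem \ref{rates} needs to know $r$ or the position of the discs.
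\end{remark}

Our last result shows how far these rates can be improved. For $0<r<R<1$ and $V>0$, let $\mathcal E_d$ be the set of $\gamma\in\Gamma_R$ that are constant on $B_r$, have total variation at most $V$, and are piecewise constant on some finite partition with piecewise smooth interfaces. The minimax risk for the value on $B_r$ is
\[
\mathcal R_N=\inf_{T_N}\,\sup_{\gamma\in\mathcal E_d}E^N_\gamma\big|T_N(Z_N)-\gamma\vert_{B_r}\big|.
\]

\begin{theorem}\label{minimax}
The following bounds hold for all sufficiently large $N$.
\begin{enumerate}[label=(\roman*)]
\item If $d=2$, $\beta<r/4$ and the electrodes are regular, then $\mathcal R_N\le N^{-\beta}$.
\item If $d=2$, $\beta>\frac2\pi\arctan r$ and $R\ge R_0$, for a certain $R_0(r,\beta)<1$, then $\mathcal R_N\ge N^{-\beta}$ for every choice of electrodes.
\item If $d\ge3$, then $\mathcal R_N\ge(\log N)^{-C}$ for some $C>0$ and every choice of electrodes.
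\end{enumerate}
\end{theorem}

The thresholds in (i) and (ii) differ by a factor of at most $8/\pi$. Since $\frac2\pi\arctan r<\frac12$, the parametric rate of \cite{Boh22} is lost in (ii). Theorem \ref{instability} gives the deterministic counterparts of (ii) and (iii). We do not determine the exact exponent in the plane. Also, the number of cells in our lower bounds is not bounded as $N\to\infty$, and we leave open whether (iii) persists for a fixed number of cells.

\subsection{The measurement model}\label{model}

We write $\Vert\cdot\Vert_{\B(L^2)}$ for the operator norm on $L^2(\partial\Omega)$, and $c,C$ for positive constants that may change from line to line. For $d=2$ we identify $\R^2$ with $\CC$. The unit disc in an auxiliary complex variable is denoted $\DD$.

For $\gamma\in\Gamma$ and $g\in H^{1/2}(\partial\Omega)$, let $u^g_\gamma\in H^1(\Omega)$ solve $\dv(\gamma\nabla u)=0$ with trace $g$. Then $\Lambda_\gamma g=\gamma\partial_\nu u^g_\gamma$ in the weak sense, and Alessandrini's identity reads
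\begin{equation}\label{alessandrini}
\langle(\Lambda_\gamma-\Lambda_{\gamma'})g,h\rangle=\int_\Omega(\gamma-\gamma')\nabla u^g_\gamma\cdot\nabla u^h_{\gamma'}.
\end{equation}
If $\gamma\in\Gamma_R$, then testing the equation for $u_\gamma^g-u_1^g$ with this function gives $\Vert\nabla u^g_\gamma\Vert_{L^2(B_R)}\le C\Vert\nabla u^g_1\Vert_{L^2(B_R)}$. For an $L^2$-normalised spherical harmonic $g$ of degree $j$, the last norm is at most $\sqrt jR^j$. So for $\gamma,\gamma'\in\Gamma_R$ and such harmonics $g,h$ of degrees $j,l$,
\begin{equation}\label{decay}
|\langle(\Lambda_\gamma-\Lambda_{\gamma'})g,h\rangle|\le C\sqrt{jl}\,R^{j+l},\qquad
\Vert\Lambda_\gamma-\Lambda_{\gamma'}\Vert_{\B(L^2)}\le C\Vert\gamma-\gamma'\Vert_\infty.
\end{equation}

\begin{definition}\label{regular}
\emph{Electrodes} are disjoint measurable sets $J_1,\dots,J_M\subset\partial\Omega$ of positive measure, which may depend on $N$. With $\psi_i=|J_i|^{-1/2}1_{J_i}$, the forward map is
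\[
G^{ij}_\gamma=\langle(\Lambda_\gamma-\Lambda_1)\psi_i,\psi_j\rangle_{L^2(\partial\Omega)},\qquad\gamma\in\Gamma_R.
\]
For $d=2$ the electrodes are \emph{regular} if $J_j$ is an arc of length $2\pi\varkappa/M$ centred at the angle $2\pi j/M$, for a fixed $0<\varkappa\le1$, and $M=M_N$ satisfies $M/\log N\to\infty$ and $M=N^{o(1)}$.
\end{definition}

\section{Analytical aspects}\label{analytical}

In this section $d=2$ and $\K$ is as in Theorem \ref{holder}. Constants may depend on $\K$ and on a parameter $0<\eta<1$.

\subsection{Complex geometric optics solutions}

Given $\gamma\in\Gamma$, let $\mu=(1-\gamma)/(1+\gamma)$ in $\Omega$ and $\mu=0$ elsewhere. For $f=u+iv$, the Beltrami equation
\begin{equation}\label{beltrami}
\bar\partial f=\mu\,\overline{\partial f}
\end{equation}
is equivalent in $\Omega$ to $\partial_1v=-\gamma\partial_2u$, $\partial_2v=\gamma\partial_1u$, and it implies $\dv(\gamma\nabla u)=0$. We need the following facts from \cite[\S\S4, 5, 7]{AsPa06}; see also \cite[Chapter 18]{AIM09}.

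\begin{proposition}[Astala--P\"aiv\"arinta]\label{ap}
Let $2<p<1+1/\Vert\mu\Vert_\infty$.
\begin{enumerate}[label=(\roman*)]
\item For each $k\in\CC$, equation \eqref{beltrami} has a unique solution $f_\mu(\cdot,k)\in W^{1,p}_{\mathrm{loc}}(\CC)$ with $f_\mu(z,k)=e^{ikz}(1+O(1/z))$ as $z\to\infty$. It is a $C^1$ function of $k$ with values in $W^{1,p}_{\mathrm{loc}}$, and $f_\mu(z,0)=1$.
\item For $k\neq0$ one has $f_\mu=e^{ik\varphi}$, where $\varphi=\varphi_\mu(\cdot,k)$ is a quasiconformal homeomorphism of $\CC$ with $\varphi(z)=z+O(1/z)$.
\item Put $F=\frac12(f_\mu+f_{-\mu})$ and $H=\frac12(f_\mu-f_{-\mu})$, and write
\begin{equation}\label{expansion}
e^{-ikz}F=1+\frac{\sigma(k)}z+O(z^{-2}),\qquad e^{-ikz}H=\frac{\tau(k)}z+O(z^{-2}).
\end{equation}
Then $\partial_{\bar k}F=-i\bar\tau H$ and $\partial_kH=i\tau F$.\qed
\end{enumerate}
\end{proposition}

In \cite{AsPa06}, part (iii) is written for $h_+=F$ and $h_-=i\bar H$, and the scattering transform there is our $\bar\tau$. We put $\bt(k)=ik\tau(k)$. The definitions of $F$ and $H$ give
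\begin{equation}\label{system}
\bar\partial F=\mu\,\overline{\partial H},\qquad\bar\partial H=\mu\,\overline{\partial F},
\end{equation}
so that $cF+\bar cH$ solves \eqref{beltrami} for every $c\in\CC$.

The next lemma is the subexponential growth theorem of \cite{AsPa06}, made uniform on $\K$. Quantitative versions are in \cite{CFR10,FaPr18}. We include a short proof along the lines of \cite[\S7]{AsPa06}.

\begin{lemma}\label{growth}
For all $\gamma\in\K$ and $z,k\in\CC$ we have $|F|+|H|\le Ce^{\eta|k|}|e^{ikz}|$. If $|z|\le2$ and $|k|\le1$, then $|F-1|+|H|\le C|k|$.
\end{lemma}

\begin{proof}
The map $\varphi=\varphi_{\pm\mu}(\cdot,k)$ is conformal outside $\bar\Omega$. Koebe's theorem gives $\varphi(\bar\Omega)\subset\bar B_2$, and so $|\varphi(z)-z|\le3$ on $\CC$ by the maximum principle. This proves the second claim. For the first it suffices to show that $\sup_z|\varphi(z)-z|\to0$ as $k\to\infty$, uniformly on $\K$.

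Let $e_k(z)=e^{2i\Re(kz)}$. By \eqref{beltrami} and the chain rule, the inverse $\psi$ of $\varphi_\mu(\cdot,k)$ satisfies $\psi(z)=z+O(1/z)$ and
\[
\bar\partial\psi=\nu e_{-k}\,\partial\psi,\qquad\nu=(\bar k/k)\,\mu\circ\psi .
\]
The coefficient $\nu$ is supported in $\bar B_2$. With the Beurling transform $\mathcal S$, the Neumann series is
\begin{equation}\label{neumann}
\bar\partial\psi=\sum_{j\ge1}e_{-jk}\,g_j,\qquad g_1=\nu,\quad g_{j+1}=\nu\, e_{jk}\mathcal S(e_{-jk}g_j),
\end{equation}
where $\Vert g_j\Vert_{L^2}\le C\Vert\mu\Vert_\infty^j$.

Take any sequence of coefficients $\mu_n$, of either sign, arising from $\K$, and any $k_n\to\infty$. Along a subsequence, $\mu_n\to\mu_\infty$ in $L^1$, the directions $k_n/|k_n|$ converge, and the normalised quasiconformal maps $\psi_n$ converge uniformly to a quasiconformal map $\psi_\infty=z+O(1/z)$. The inverses of all these maps send subsets of $\Omega$ of small area to sets of uniformly small area. Approximating $\mu_\infty$ by a continuous function, we see that $\mu_n\circ\psi_n\to\mu_\infty\circ\psi_\infty$ in measure. So multiplication by $\nu_n$ converges strongly on $L^2$. The operator $e_{jk_n}\mathcal Se_{-jk_n}$ also converges strongly, since its symbol is a translate of $\bar\xi/\xi$ and tends pointwise to a constant. By induction each $g_j$ converges in $L^2$ as $n\to\infty$. Each term of \eqref{neumann} therefore tends weakly to zero, by the Riemann--Lebesgue lemma. Hence $\bar\partial\psi_\infty=0$ and $\psi_\infty(z)=z$, as required.
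\end{proof}

Stability of the scattering transform is known from \cite{BFR07}. We need a form of it that pairs $k$ with $-k$ and has an explicit exponential rate. Subscripts $1,2$ refer to two conductivities $\gamma_1,\gamma_2\in\K$.

\begin{lemma}\label{scattering}
For all $k\in\CC$,
\[
\big|\bt_1(k)-\overline{\bt_2(-k)}\big|\le C|k|^2e^{(2+4\eta)|k|}\,\Vert\Lambda_{\gamma_1}-\Lambda_{\gamma_2}\Vert_* .
\]
\end{lemma}

\begin{proof}
For $|c_1|=|c_2|=1$ consider
\[
f_1=c_1F_1(\cdot,k)+\bar c_1H_1(\cdot,k),\qquad f_2=c_2F_2(\cdot,-k)+\bar c_2H_2(\cdot,-k),
\]
and write $f_j=u_j+iv_j$. Both functions are holomorphic outside $\bar\Omega$. Stokes' theorem, \eqref{beltrami} and \eqref{alessandrini} give
\[
\Im\oint_{|z|=2}f_1\,df_2=\int_\Omega du_1\wedge dv_2+dv_1\wedge du_2=\langle(\Lambda_{\gamma_2}-\Lambda_{\gamma_1})u_1,u_2\rangle .
\]
The right-hand side is unchanged when constants are added to $u_1$ or $u_2$. Caccioppoli's inequality and Lemma \ref{growth} yield
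\[
\Vert\nabla u_j\Vert_{L^2(\Omega)}\le C\sup_{B_{1+\eta}}|f_j-c_j|\le C|k|e^{(1+2\eta)|k|}.
\]
So $|\Im\oint f_1\,df_2|$ is at most the bound claimed in the lemma. On the other hand, \eqref{expansion} shows that
\[
\oint f_1\,df_2=2\pi k\big[c_1c_2(\sigma_1(k)+\sigma_2(-k))+\bar c_1c_2\,\tau_1(k)+c_1\bar c_2\,\tau_2(-k)\big].
\]
Averaging over the two pairs $(c_1,c_2)$ and $(ic_1,ic_2)$ removes the first term. The imaginary part of what remains is $2\pi\Im\big(\bar c_1c_2\,[k\tau_1(k)-\overline{k\tau_2(-k)}]\big)$. The square bracket equals $-i\big(\bt_1(k)-\overline{\bt_2(-k)}\big)$, and $\bar c_1c_2$ is an arbitrary unimodular number.
\end{proof}

\subsection{Discs of constant conductivity}

The next lemma is the source of the exponential gain. It depends on the opposite complex structures in $z$ and $w$: for functions holomorphic in both variables, $\partial_\vartheta Q=1-\exp(iLe^{i\vartheta}(z-w))$ would give a counterexample.

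\begin{lemma}\label{hartogs}
Let $B\subset\CC$ be an open disc of radius greater than $\varrho>0$. Let $Q(z,w,\vartheta)$ be a $C^1$ function on $B\times B\times(\R/2\pi\mathbb Z)$, holomorphic in $z$ and antiholomorphic in $w$. Suppose that for some $c\in\CC$ and $A,L>0$
\begin{equation}\label{hypothesis}
|\partial_\vartheta Q(z,w,\vartheta)-c|\le A\exp\big(-L\Im(e^{i\vartheta}(z-w))\big)
\end{equation}
everywhere. Then
\[
|c|\le\frac{4A}\pi\cdot\frac{\varrho L}{e^{\varrho L}-1}.
\]
\end{lemma}

\begin{proof}
We may assume that $B$ is centred at $0$. For $z\ne w$ let
\[
\tilde Q(z,w)=Q\big(z,w,\tfrac\pi2-\arg(z-w)\big).
\]
At this angle the right-hand side of \eqref{hypothesis} is $Ae^{-L|z-w|}$. For $t\in\bar\DD\setminus\{1\}$ define
\[
Q_+(t)=\frac1{2\pi}\int_0^{2\pi}\tilde Q(\varrho e^{i\phi},\varrho\bar te^{i\phi})\,d\phi,\qquad
Q_-(t)=\frac1{2\pi}\int_0^{2\pi}\tilde Q(\varrho te^{i\phi},\varrho e^{i\phi})\,d\phi .
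\]
These functions are bounded and $C^1$. They agree for $|t|=1$, by the substitution $\phi\mapsto\phi+\arg t$.

In both integrals $|z-w|=\varrho|1-t|$, and $(z,\bar w)$ depends holomorphically on $t$. Only the third argument of $Q$ therefore contributes to $\partial_{\bar t}Q_\pm$. This argument is $\pm(\frac\pi2+\arg(1-t))-\phi$, and $\partial_{\bar t}\arg(1-t)=1/(2i(1-\bar t))$. Consequently
\[
\partial_{\bar t}(Q_+-Q_-)=\frac{c+E(t)}{i(1-\bar t)},\qquad|E(t)|\le Ae^{-\varrho L|1-t|}.
\]
Multiply by the entire function $g(t)=e^{\varrho L(1-t)}$ and integrate over $\DD$ with respect to area. The left-hand side gives zero by Stokes' theorem. (Remove a small disc about $t=1$ first; its contribution vanishes in the limit because $Q_\pm$ are bounded.) Since $|gE|\le A$, we obtain
\[
|c|\,\Big|\int_\DD\frac{g(t)}{1-\bar t}\Big|\le A\int_\DD\frac1{|1-t|}=4A .
\]
Finally, if $g=\sum g_nt^n$, then orthogonality of the monomials gives
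\[
\int_\DD\frac{g(t)}{1-\bar t}=\pi\sum_{n\ge0}\frac{g_n}{n+1}=\pi\int_0^1g(x)\,dx=\pi\,\frac{e^{\varrho L}-1}{\varrho L}.\qedhere
\]
\end{proof}

\begin{proposition}\label{key}
Let $0<\varrho<r<1$ and $L\ge1$. If $\gamma_1,\gamma_2\in\K$ satisfy $\Vert\Lambda_{\gamma_1}-\Lambda_{\gamma_2}\Vert_*\le e^{-2L}$, then
\[
d_r(\gamma_1,\gamma_2)\le C(\K,\eta,\varrho)\,L^3e^{-(\varrho-6\eta)L}.
\]
\end{proposition}

\begin{proof}
Let $B\subset\Omega$ be a disc of radius $r$ on which $\mu_1=m_1$ and $\mu_2=m_2$ are constant. It suffices to bound $|m_1-m_2|$. For $z\in B$ put
\[
a_j=F_j-m_j\bar H_j,\qquad b_j=H_j-m_j\bar F_j\qquad(j=1,2).
\]
By \eqref{system}, these functions are holomorphic in $z\in B$. Since $m_j$ is real, Proposition \ref{ap} gives
\begin{equation}\label{ksystem}
\bar k\partial_{\bar k}a_j=\bar\bt_jb_j,\qquad k\partial_kb_j=\bt_ja_j,\qquad a_j(z,0)=1,\quad b_j(z,0)=-m_j .
\end{equation}
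From now on $a_1,b_1$ are evaluated at $(z,k)$, and $a_2,b_2$ at $(w,-k)$, with $z,w\in B$. The products
\[
U=a_1\bar b_2,\qquad W=b_1\bar a_2
\]
are holomorphic in $z$ and antiholomorphic in $w$. At $k=0$ they equal $-m_2$ and $-m_1$. The operators $k\partial_k$ and $\bar k\partial_{\bar k}$ are invariant under $k\mapsto-k$, so \eqref{ksystem} implies
\[
\bar k\partial_{\bar k}U=\overline{\bt_1(k)}\,b_1\bar b_2+\overline{\bt_2(-k)}\,a_1\bar a_2,\qquad
k\partial_kW=\bt_1(k)\,a_1\bar a_2+\bt_2(-k)\,b_1\bar b_2 .
\]
Write $k=\rho e^{i\vartheta}$, so that $2k\partial_k=\rho\partial_\rho-i\partial_\vartheta$, and put $\Delta=\bt_1(k)-\overline{\bt_2(-k)}$. Subtracting the two identities gives
\begin{equation}\label{conservation}
\rho\partial_\rho(U-W)+i\partial_\vartheta(U+W)=2\big(\bar\Delta\,b_1\bar b_2-\Delta\,a_1\bar a_2\big).
\end{equation}
(For $\Delta=0$ this is Green's identity for adjoint systems of generalised analytic functions, cf.~\cite{Vek62}.) Now define
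\[
Q(z,w,\vartheta)=i\int_0^L\big(U+W+m_1+m_2\big)\frac{d\rho}\rho .
\]
The bracket is $C^1$ in $k$, locally uniformly in $(z,w)$, and vanishes at $k=0$. So $Q$ has the regularity required in Lemma \ref{hartogs}, and by \eqref{conservation}
\[
\partial_\vartheta Q-(m_1-m_2)=-(U-W)\big\vert_{\rho=L}+2\int_0^L\big(\bar\Delta\,b_1\bar b_2-\Delta\,a_1\bar a_2\big)\frac{d\rho}\rho .
\]
Let $y=\Im(e^{i\vartheta}(z-w))$ and note that $y\le2$. By Lemma \ref{growth}, each of $U$, $W$, $a_1\bar a_2$ and $b_1\bar b_2$ is bounded by $Ce^{(2\eta-y)\rho}$. Together with Lemma \ref{scattering}, this bounds the last display in modulus by
\[
Ce^{(2\eta-y)L}+Ce^{-2L}\int_0^L\rho\,e^{(2+6\eta-y)\rho}\,d\rho\le CL^2e^{6\eta L}e^{-yL}.
\]
Lemma \ref{hartogs} applies with $c=m_1-m_2$ and $A=CL^2e^{6\eta L}$, and the claim follows.
\end{proof}

\section{Radial conductivities}

Here we construct the pairs of conductivities behind the lower bounds. Fix $0<r<1$, an integer $m\ge1$ and $V>0$. Let $\mathcal S_R$ be the set of radial $\gamma\in\Gamma_R\cap C^m(\bar\Omega)$ that are constant on $B_r$ and whose radial profile has total variation at most $V$.

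\begin{theorem}\label{instability}
In each of the following cases there are, for all small $\epsilon>0$, conductivities $\gamma_1,\gamma_2\in\mathcal S_R$, bounded in $C^m$ uniformly in $\epsilon$, with $\Vert\Lambda_{\gamma_1}-\Lambda_{\gamma_2}\Vert_{\B(L^2)}\le\epsilon$ and the stated separation.
\begin{enumerate}[label=(\roman*)]
\item For $d=2$, $\alpha>\frac4\pi\arctan r$ and a suitable $R=R(r,\alpha)<1$:
\[|\gamma_1(0)-\gamma_2(0)|\ge\epsilon^\alpha.\]
\item For $d\ge3$, any $R\in(r,1)$ and a suitable $C>0$:
\[|\gamma_1(0)-\gamma_2(0)|\ge|\log\epsilon|^{-C}.\]
\end{enumerate}
\end{theorem}

\subsection{Transfer matrices}

For $\gamma\in\mathcal S_R$ put $s=-\log|x|$ and $p(s)=\gamma e^{-(d-2)s}$. On spherical harmonics of degree $j\ge1$, the operator $\Lambda_\gamma$ acts by the scalar $\lambda_j(\gamma)=-u'(0)/u(0)$, where
\[
(pu')'=\kappa^2pu,\qquad\kappa=\sqrt{j(j+d-2)},
\]
and $u$ is a positive multiple of $e^{-js}$ for large $s$. The equation shows that $u$ is positive and decreasing on $[0,\infty)$. With $q=p'/(2p)$, the functions $A=e^{\kappa s}\sqrt p\,(u-u'/\kappa)$ and $B=e^{-\kappa s}\sqrt p\,(u+u'/\kappa)$ satisfy
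\begin{equation}\label{dirac}
A'=qe^{2\kappa s}B,\qquad B'=qe^{-2\kappa s}A .
\end{equation}

For an interval $I=[s_0,s_1]$, let $\W^m(I)$ be the space of real functions in $W^{m,1}(\R)$ with support in $I$, normed by $\Vert q\Vert_m=\sum_{l\le m}\Vert q^{(l)}\Vert_{L^1}/l!$. Write $\hat q(\kappa)=\int q(s)e^{-2\kappa s}ds$. For $q\in\W^m(I)$ and $\kappa\in\CC$, let $\T_q(\kappa)$ be the matrix that sends $(A,B)(s_1)$ to $(A,B)(s_0)$ for solutions of \eqref{dirac}. The system is trace-free and invariant under $(A,B,\kappa)\mapsto(B,A,-\kappa)$. Hence
\begin{equation}\label{transfer}
\T_q(\kappa)=\begin{pmatrix}\ta(\kappa)&\tb(-\kappa)\\ \tb(\kappa)&\ta(-\kappa)\end{pmatrix},\qquad|\ta|^2=1+|\tb|^2\text{ on }i\R .
\end{equation}
Solving \eqref{dirac} for $\kappa=0$ gives $\tb(0)=-\sinh\int q$. The map $q\mapsto(\ta,\tb)$ is the nonlinear Fourier transform, and the next lemma is a version of its standard small data theory (cf.~\cite{TaTh12}).

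\begin{lemma}\label{nlft}
For every $f\in\W^m(I)$ of sufficiently small norm there is $q\in\W^m(I)$ with $\Vert q\Vert_m\le2\Vert f\Vert_m$ and $\tb=\hat f$. The entries of $\T_q$ are entire and bounded by $Ce^{C|\kappa|}$, with $C=C(I)$. Moreover $|\ta-1|\le1/4$ for $\Re\kappa\ge0$, and $\ta(\kappa)\to1$ as $\kappa\to+\infty$.
\end{lemma}

\begin{proof}
Let $\mathcal M_n(q_1,\dots,q_n)$ be the density of the image of the measure $\prod q_i(x_i)\,1_{\{x_1<\dots<x_n\}}dx$ under the map $x\mapsto x_n-x_{n-1}+\dots\pm x_1$. Its $L^1$-norm is at most $\prod\Vert q_i\Vert_{L^1}$. Iterating \eqref{dirac} gives
\[
\ta=1+\sum_{n\text{ even}}\mathcal M_n(q,\dots,q)^\wedge,\qquad\tb=-\sum_{n\text{ odd}}\mathcal M_n(q,\dots,q)^\wedge .
\]
The support of $\mathcal M_n$ lies in $[0,|I|]$ for even $n$ and in $I$ for odd $n$. This proves the bounds and the limit when $q$ is small. For odd $n$, the map $\mathcal M_n$ commutes with simultaneous translation of its arguments. It therefore obeys the Leibniz rule, and $\Vert\mathcal M_n(q_1,\dots,q_n)\Vert_m\le\prod\Vert q_i\Vert_m$. Thus $q\mapsto-\sum_{n\text{ odd}}\mathcal M_n(q,\dots,q)$ is analytic near $0$ in $\W^m(I)$, with derivative $-\mathrm{id}$ at $0$. The inverse function theorem finishes the proof.
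\end{proof}

\begin{proof}[Proof of Theorem \ref{instability}(i)]
The harmonic measure of the unit circle in $\DD\setminus[r^2,1)$, seen from $0$, is $\frac4\pi\arctan r$. Indeed, a M\"obius map followed by a square root sends this domain to the upper half disc and $0$ to $ir$. By exhaustion we find a compact interval $E\subset(r^2,1)$ for which the corresponding harmonic measure $\omega$ in $\DD\setminus E$ satisfies $\omega<\min(\alpha,1)$. Let $R^2=\max E$.

For a real polynomial $P=\sum P_jt^j$, the two-constants theorem gives
\[
\epsilon^\omega|P(0)|\le\big(\epsilon\sup\nolimits_\DD|P|\big)^\omega\big(\sup\nolimits_E|P|\big)^{1-\omega}\le\epsilon\sum_{j\ge0}|P_j|+\sup\nolimits_E|P| .
\]
For small $\epsilon$ the term $j=0$ is at most half of the left-hand side and can be absorbed. By the Hahn--Banach theorem there is then a real measure $\nu$ on $E$ with
\[
\Vert\nu\Vert\le1,\qquad\nu(E)=\tfrac12\epsilon^\omega,\qquad\Big|\int t^j\,d\nu\Big|\le\epsilon\quad(j\ge1).
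\]
Transport $\nu$ to the $s$-axis by $t=e^{-2s}$ and let $f$ be its convolution with a fixed smooth function $0\ne\chi\ge0$. We take $\Vert\chi\Vert_m$ small and the support of $\chi$ in a short interval $[0,s_*]$. Then $f$ is supported in a fixed interval $I\subset[\log(1/R),\log(1/r)]$, and
\[
\Vert f\Vert_m\le\Vert\chi\Vert_m,\qquad\hat f(0)=c\,\epsilon^\omega,\qquad|\hat f(j)|\le\min(\epsilon,R^{2j}).
\]
Take $q$ from Lemma \ref{nlft}, and let $\gamma_1=\exp(2\int_0^sq)$ and $\gamma_2=1$. These lie in $\mathcal S_R$ and are bounded in $C^m$. From $\tb(0)=-\sinh\int q$ we get $|\gamma_1(0)-1|\ge c\,\epsilon^\omega$. Since $\kappa=j$ and $B=0$ for $s\ge s_1$, we have $\lambda_j(\gamma_1)=j(\ta(j)-\tb(j))/(\ta(j)+\tb(j))$. Therefore
\[
\Vert\Lambda_{\gamma_1}-\Lambda_1\Vert_{\B(L^2)}\le C\sup_jj\,|\tb(j)|\le C\epsilon|\log\epsilon| .
\]
As $\omega<\alpha$, the claim follows after renaming $\epsilon$.
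\end{proof}

\subsection{Almost invisible dilations}

A dilation in $x$ is a translation in $s$. We now construct two layers whose transfer matrices differ, to very high order at $\kappa=0$, by a translation through a polynomially small distance.

\begin{lemma}\label{delay}
Given $I$ and $m$, there is $C_0>0$ such that the following holds for all large $n$ and $\delta=n^{-C_0}$. There are $q_1,q_2\in\W^m(I)$ with $\int q_i=0$ and $\Vert q_i\Vert_m\le1/n$, for which
\begin{equation}\label{matching}
\T_{q_2}(\kappa)\diag(e^{\kappa\delta},e^{-\kappa\delta})-\T_{q_1}(\kappa)
\end{equation}
vanishes to order at least $n$ at $\kappa=0$.
\end{lemma}

\begin{proof}
Put $\ell=|I|/3$ and $m'=2m+4$. The constants $C,C_1$ below depend only on $I$ and $m$. We choose $C_0$ last, so that all quantities $\delta n^C$ are small.

\emph{Step 1: approximating the translation.} Let $w(s)=(s(\ell-s))^{m'}$ on $[0,\ell]$ and $w=0$ elsewhere. There is a real polynomial $P_0$ of degree at most $n^2$ with
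\[
\int wP_0P=P(\delta/2)-P(0)\qquad\text{whenever }\deg P\le n^2 .
\]
For such $P$, Markov's inequality on $[0,\ell]$ reads $\Vert P'\Vert_\infty\le Cn^4\Vert P\Vert_\infty$. So $|P|\ge\Vert P\Vert_\infty/2$ on an interval of length $cn^{-4}$, and $\Vert P\Vert_\infty^2\le n^C\int wP^2$. Taking $P=P_0$ gives $\Vert P_0\Vert_\infty\le\delta n^C$. By Markov's inequality again, $K=wP_0$ satisfies $\Vert K\Vert_{m'}\le\delta n^C$. By construction,
\[
g(\kappa):=1+\hat K(\kappa)=e^{-\kappa\delta}+O(\kappa^{n^2}).
\]
The even entire function $h(\xi)=g(i\xi)g(-i\xi)-1$ thus vanishes to order at least $n^2$ at $0$. It equals $\hat K_1(i\xi)$ for some $K_1\in\W^{m'}([-\ell,\ell])$ of norm at most $\delta n^C$. Integration by parts and Taylor's formula give, for real $\xi$,
\begin{equation}\label{hbound}
|h(\xi)|\le\delta n^C\min\big\{(1+|\xi|)^{-m'},\,x^{n^2}\big\},\qquad x=2e\ell|\xi|/n^2 .
\end{equation}

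\emph{Step 2: a majorant.} The entire function $S(y)=1-(\sin y/y)^2$ satisfies $y^2/(y^2+3)\le S(y)\le1$ on $\R$. Define
\[
\Psi(\xi)=S(\ell\xi/n)^n\cdot\big(S(\ell\xi/m')/\xi^2\big)^{m'/2}.
\]
This function is even, has exponential type at most $3\ell$ and vanishes to order $2n$ at $0$. On $\R$ its second factor is comparable to $(1+|\xi|)^{-m'}$. Its first factor is at least $(1+12e^2/(nx)^2)^{-n}$. For large $n$ this is at least $1/2$ if $x\ge1/2$, and at least $(x^2/2)^n\ge x^{n^2}$ if $x\le1/2$. In the latter range $(1+|\xi|)^{m'}\le n^C$. So \eqref{hbound} gives, for a suitable $C_1$,
\[
2|h|\le\Phi_1:=\delta n^{C_1}\Psi\qquad\text{on }\R .
\]
Put $\Phi_2=(1+\Phi_1)(1+h)-1$. Since $|h|\le1/2$, we have $\Phi_2\ge0$ on $\R$. Both $\Phi_i$ are even, have type at most $5\ell$, vanish to order at least $2n$ at $0$, and are bounded on $\R$ by $\delta n^C(1+|\xi|)^{-m'}$.

\emph{Step 3: factorisation.} We use the Fej\'er--Riesz--Akhiezer theorem \cite[\S7.5]{Boa54}: an entire function of exponential type at most $2\sigma$ that is non-negative and integrable on $\R$ equals $|\phi|^2$ there, with $\phi$ entire of type at most $\sigma$ and zero-free in a prescribed open half plane $\pm\Im\xi>0$ (unless it vanishes identically). With the Paley--Wiener theorem this gives $\Phi_i(\xi)=|\hat f_i(i\xi)|^2$, where $f_i$ is supported in an interval of length $5\ell/2<|I|$. Up to a translation of $f_i$ and a unimodular constant, $\hat f_i$ is the outer function in $\Re\kappa>0$ with this boundary modulus. The modulus is even, so we may take $f_i$ real, and we translate it into $I$. The decay of $\Phi_i$ gives $\Vert f_i\Vert_m\le(\delta n^C)^{1/2}\le1/(2n)$ for large $C_0$.

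Let $q_i$ be given by Lemma \ref{nlft}, so that $\tb_i=\hat f_i$. These functions vanish to order at least $n$ at $0$, and in particular $\int q_i=0$. By \eqref{transfer} and the definition of $\Phi_2$, we have $|\ta_2|=|\ta_1g|$ on $i\R$. The quotient $\ta_2/(\ta_1g)$ and its reciprocal are bounded and holomorphic in $\Re\kappa\ge0$. So the quotient is constant, and letting $\kappa\to+\infty$ shows that it equals $1$. Hence $\ta_2e^{\kappa\delta}=\ta_1+O(\kappa^n)$, and all four entries of \eqref{matching} vanish to order at least $n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{instability}(ii)]
Choose a smooth function $0\le\chi\le1$, supported in a short compact subinterval of $(\log(1/R),\log(1/r))$ and equal to $1$ near an interval $I=[s_0,s_1]$. Then $p_0(s)=\exp\big(-(d-2)\int_0^s(1-\chi)\big)$ is constant near $I$. With $q_1,q_2,\delta$ from Lemma \ref{delay}, define
\[
p_1(s)=p_0(s)e^{2\int_0^sq_1},\qquad
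p_2(s)=\begin{cases}p_0(s)e^{2\int_0^sq_2},&s\le s_1,\\ p_0(s-\delta),&s\ge s_1,\end{cases}
\]
and $\gamma_i=p_ie^{(d-2)s}$. If the support of $\chi$ is short and $n$ is large, then $\gamma_1,\gamma_2\in\mathcal S_R$, with $C^m$-norms bounded in $n$. Moreover $\gamma_2(0)=e^{(d-2)\delta}\gamma_1(0)$, so that $|\gamma_1(0)-\gamma_2(0)|\ge cn^{-C_0}$.

Fix $j\ge1$ and let $u_1,u_2$ be the corresponding radial solutions. We normalise them by $u_1(s_1)=1$ and $u_2(s)=u_1(s-\delta)$ for $s\ge s_1+\delta$. Then $u_i(0)\ge1$ by monotonicity. The Dirichlet principle in the ball $\{s>s_1\}$ gives $|u_1'(s_1)|\le Cj$, so the vector $v=(A_1,B_1)(s_1)$ is bounded. The coefficient $q$ in \eqref{dirac} vanishes for both media on a fixed interval to the right of $s_1$. It follows that $(A_2,B_2)(s_1)=\diag(e^{\kappa\delta},e^{-\kappa\delta})v$.

On $[0,s_0]$ we have $p_1=p_2=p_0$, and the Wronskian $p_0(u_1u_2'-u_1'u_2)=\frac\kappa2(A_1B_2-B_1A_2)$ is constant. Evaluating it at $0$ and at $s_0$ yields
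\[
|\lambda_j(\gamma_1)-\lambda_j(\gamma_2)|\le\frac\kappa2\,\Big|\det\big(\T_{q_1}v,\ \T_{q_2}\diag(e^{\kappa\delta},e^{-\kappa\delta})v\big)\Big| .
\]
By Lemma \ref{nlft} and the Schwarz lemma on $|\kappa|\le n$, the matrix \eqref{matching} has norm at most $Ce^{Cn}(|\kappa|/n)^n$ there. The last display is thus at most $Ce^{-n}$ for $\kappa\le cn$, if $c$ is small. For $\kappa>cn$, \eqref{decay} bounds the difference of the eigenvalues by $CjR^{2j}$. Altogether $\Vert\Lambda_{\gamma_1}-\Lambda_{\gamma_2}\Vert_{\B(L^2)}\le Ce^{-cn}$. It remains to take $n$ to be a large multiple of $|\log\epsilon|$.
\end{proof}

\section{Finite number of electrodes}

The decay in \eqref{decay} allows logarithmically many electrodes to capture $\Lambda_\gamma$ up to a polynomially small error. This compressibility underlies \cite{Man01} and was used in \cite{AAFS26} to count the electrodes needed for Lipschitz stable classes. For equally spaced arcs it reduces to an aliasing estimate. We write $\Vert\cdot\Vert_F$ for the Frobenius norm.

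\begin{lemma}\label{electrodes}
Let $\gamma,\gamma'\in\Gamma_R$ and $T=\Lambda_\gamma-\Lambda_{\gamma'}$.
\begin{enumerate}[label=(\roman*)]
\item For any electrodes, $|G_\gamma(i)-G_{\gamma'}(i)|\le\Vert T\Vert_{\B(L^2)}$ for $i=1,\dots,M$.
\item For regular electrodes, $\Vert T\Vert_*\le CM^2\big(\Vert G_\gamma-G_{\gamma'}\Vert_F+R^{M/4}\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is Bessel's inequality for the orthonormal system $(\psi_j)$. For (ii), let $T_{ll'}$ be the matrix of $T$ in the basis $e^{ilx}/\sqrt{2\pi}$, $l\in\mathbb Z$. By \eqref{decay},
\begin{equation}\label{tail}
\sum_{\max(|l|,|l'|)\ge M/2}|T_{ll'}|\le CR^{M/4}.
\end{equation}
For $|n|<M/2$ consider the unit vector $\phi_n=M^{-1/2}\sum_je^{2\pi inj/M}\psi_j$. Its $l$-th Fourier coefficient vanishes unless $l\equiv n$ modulo $M$, in which case it equals
\[
c_l=\sqrt\varkappa\,\frac{\sin(\pi\varkappa l/M)}{\pi\varkappa l/M}.
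\]
We have $c_n\ge2\sqrt\varkappa/\pi$, and every other $l\equiv n$ satisfies $|l|>M/2$. Since $|\langle T\phi_n,\phi_{n'}\rangle|\le\Vert G_\gamma-G_{\gamma'}\Vert_F$, it follows from \eqref{tail} that
\[
|T_{nn'}|\le C\big(\Vert G_\gamma-G_{\gamma'}\Vert_F+R^{M/4}\big),\qquad|n|,|n'|<M/2 .
\]
Now sum over $n,n'$ and add \eqref{tail}.
\end{proof}

\section{Proof of the main theorems}

\begin{proof}[Proof of Theorem \ref{holder}]
Choose $\varrho<r$ and $\eta>0$ with $\varrho-6\eta>2\alpha$, and let $\epsilon=\Vert\Lambda_\gamma-\Lambda_{\gamma'}\Vert_*$. If $0<\epsilon\le e^{-2}$, apply Proposition \ref{key} with $L=\frac12|\log\epsilon|$. If $\epsilon=0$, let $L\to\infty$. If $\epsilon>e^{-2}$, use $d_r\le\gamma_{\max}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rates}]
Let $N_i$ be the number of observations with $X=i$, and let $\bar Y$ be the matrix whose $i$-th row is the mean of the corresponding responses. For a matrix $A$ with rows $A(i)$, put $\Vert A\Vert_N^2=\sum_iN_i|A(i)|^2$. Up to a term independent of $\gamma$, which we drop,
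\[
\ell_N(\gamma)=-\tfrac12\Vert\bar Y-G_\gamma\Vert_N^2 .
\]
Given a design with all $N_i>0$, the variable $\Vert\bar Y-G_{\gamma_0}\Vert^2_N$ is $\chi^2$-distributed with $M^2$ degrees of freedom. By Chernoff's bounds, the event
\[
\mathcal A_N=\big\{\min\nolimits_iN_i\ge N/(2M),\ \Vert\bar Y-G_{\gamma_0}\Vert_N\le2M\big\}
\]
fails with probability at most $Me^{-N/(8M)}+e^{-M^2/2}=o(1/N)$, uniformly in $\gamma_0$. For regular electrodes $M=N^{o(1)}$ and $R^{M/4}=o(1/N)$. So on $\mathcal A_N$, Lemma \ref{electrodes}(ii) and Theorem \ref{holder} give, for every $0<\alpha<r/2$ and uniformly in $\gamma,\gamma_0\in\K$,
\begin{equation}\label{link}
d_r(\gamma,\gamma_0)\le N^{-\alpha/2+o(1)}\big(1+\Vert G_\gamma-G_{\gamma_0}\Vert_N\big)^\alpha .
\end{equation}

(i) On $\mathcal A_N$ we have $\Vert\bar Y-G_{\hat\gamma_N}\Vert_N^2\le4M^2+2$, and hence $\Vert G_{\hat\gamma_N}-G_{\gamma_0}\Vert_N\le5M$. The claim follows from \eqref{link} with $\alpha>2\beta$.

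(ii) We use the usual prior mass argument (cf.~\cite{GvdV17}). The event in the theorem is Borel, as $d_r(\cdot,\gamma_0)$ is upper semicontinuous on $\K$. Let $\delta_N=N^{-1/(2+p)}$ and $t_N=\sqrt N\delta_N=\delta_N^{-p/2}$. For large $N$ we have $2M\le t_N$. We work on $\mathcal A_N$. By Lemma \ref{electrodes}(i), every $\gamma$ in the set of \eqref{smallball}, with $\delta=\delta_N$, satisfies $\Vert\bar Y-G_\gamma\Vert_N\le2t_N$. Thus $\int e^{\ell_N}d\Pi\ge e^{-(C+2)t_N^2}$, and for a large constant $C'$
\[
\Pi\big(\Vert G_\gamma-G_{\gamma_0}\Vert_N>C't_N\,\big|\,Z_N\big)\le\exp\big(-\tfrac12(C'-1)^2t_N^2+(C+2)t_N^2\big)\to0 .
\]
On the complementary set, \eqref{link} gives $d_r(\gamma,\gamma_0)\le\delta_N^\alpha N^{o(1)}$. It remains to choose $\alpha>(2+p)\beta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{minimax}]
The class $\mathcal E_2$ is bounded in $BV$ and hence relatively compact in $L^1$. Part (i) follows from Theorem \ref{rates}(i), applied with a slightly larger $\beta$, for the bounded estimator $T_N=\hat\gamma_N\vert_{B_r}$.

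For (ii) and (iii), take $\gamma_1,\gamma_2$ from Theorem \ref{instability} with $\epsilon=\frac12N^{-1/2}$ and with $V/|\partial\Omega|$ in place of $V$. In case (ii) we use an exponent with $\frac4\pi\arctan r<\alpha<2\beta$. Replace both radial profiles on $[r,R]$ by step functions that sample them on a fine grid. This does not increase the variation of the profiles and does not change the values on $B_r$. The new conductivities lie in $\mathcal E_d$. By \eqref{decay} they satisfy $\Vert\Lambda_{\gamma_1}-\Lambda_{\gamma_2}\Vert_{\B(L^2)}\le N^{-1/2}$ if the grid is fine enough. For any electrodes, Lemma \ref{electrodes}(i) then bounds the Kullback--Leibler divergence:
\[
\mathrm{KL}(P^N_{\gamma_1},P^N_{\gamma_2})=\frac N{2M}\sum_{i=1}^M|G_{\gamma_1}(i)-G_{\gamma_2}(i)|^2\le\frac12 .
\]
By Pinsker's inequality, the two laws are within $1/2$ in total variation. Le Cam's two-point bound gives $\mathcal R_N\ge\frac14|\gamma_1(0)-\gamma_2(0)|$, and both lower bounds follow.
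\end{proof}

\end{document}
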